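# Switching Off Neurons Is Necessary for Exact Representation by Batch Normalization in Deep CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training only the Batch Normalization (BN) parameters of a random CNN drives many scale parameters to zero. We ask whether this can be avoided when a target is to be represented exactly, and prove that the answer depends on the depth and the spatial dimension. With one-dimensional convolutions, a sufficiently wide random network can keep all its channels on at every depth. With two-dimensional $k\times k$ kernels, $k\ge3$, a network of width $w$ with $c_0$ inputs and $c_L$ outputs has a critical depth $w/(c_0c_L(k-1)^2)$. Wide networks can still represent a target layer beyond this depth, but almost surely every representation switches off channels. The constant is sharp. For a fixed target layer, the smallest possible number of switched-off channels grows linearly in the depth, at a rate bounded above and below independently of the width. The lower bounds involve no regularizer or training algorithm, and they extend to all common activation functions.

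## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) equips each channel of a CNN with a trainable scale and shift. These parameters are expressive on their own. Frankle et al. (2021) reached nontrivial accuracy while leaving all weights at their random initial values. Giannou et al. (2023) and Burkholz (2024) then proved that a wide random source network can reproduce a target layer exactly through its normalization layers.

Frankle et al. (2021) also observed that about a third of the learned scales are close to zero. Burkholz (2024) explains why this can be beneficial: a layer with fewer outputs is easier for the preceding layer to control. Yet each zero scale also discards a feature. One might therefore expect that a better choice of parameters could put all channels to use. We ask whether this is so: *if a random CNN can represent a target, can it do so without switching anything off?*

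For deep networks on images, it cannot. The receptive field of $L$ layers has order $L^2$ pixels, while the number of scales grows only linearly in $L$. A layer with few active channels lets the network cancel its unwanted spatial mixing and start afresh. We prove that no other algebraic coincidence among the scales can replace such layers.

**Contributions** 1) We prove that every exact representation switches off channels beyond an explicit critical depth. 2) We show that this depth is asymptotically sharp, and that one-dimensional and fully-connected networks have no critical depth. 3) We determine the number of channels that must be switched off, up to a factor that depends on neither width nor depth. 4) Our lower bounds cover ReLUs, LeakyReLUs, tanh, and sigmoids.

### 1.1 Related work

**Training only BN** Giannou et al. (2023) represent a fully-connected layer by two random layers, using the invertibility of Khatri–Rao products. Burkholz (2024) extends this to convolutions, and we use that construction as a building block. Both works also study depth-width trade-offs. They give sufficient conditions for *some* representation to exist, whereas we derive a property of *all* representations. We know of no earlier lower bound on the number of zero scales.

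**Dead channels and bottlenecks** Dead units are usually studied as an outcome of training, both under BN (Zhou et al., 2020) and behind frozen encoders (Norton, 2026). Jacot (2023) and Wen & Jacot (2024) prove that deep, fully trained networks have low-dimensional bottlenecks if their parameter norm is close to minimal. Our bottlenecks consist of individual channels and need no assumption on norms. Like Wen & Jacot (2024), we handle nonlinear CNNs through their derivative at a constant image.

**Geometry of linear networks** Kohn et al. (2022) study linear CNNs as products of polynomials. Pepin Lehalleur & Rimányi (2024) compute the codimension of the set of factorizations of a constant matrix. We need a related bound for bivariate matrix polynomials that distinguishes factorizations with and without narrow layers. Our tools are classical: transcendence degree, the Clebsch–Gordan filtration, and passage to leading terms. He et al. (2022) factor large two-dimensional kernels into small ones with a width quadratic in the depth. Our constructions need width $O(\sqrt L)$. We obtain it by combining input and output registers, as in Kidger & Lyons (2020), with baby-step giant-step sets.

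## 2 Switching off neurons

Our argument compares two numbers. Random weights satisfy no algebraic relations, and each scale parameter can create at most one. Weights that multiply to a given target, however, satisfy many relations. Without narrow layers, they satisfy more than the scales can create. All proofs are in the appendix.

### 2.1 Background and notation

Inputs are images $x:\mathbb Z^2\to[-1,1]^{c_0}$, and convolutions have stride 1. The lower bounds apply equally to finite images that contain the receptive field of one output pixel.

We identify a convolution $(W*x)_p=\sum_qW_qx_{p-q}$ with the matrix polynomial $W(z)=\sum_qW_qz_1^{q_1}z_2^{q_2}$, so that composition becomes multiplication. Let $\mathcal P_n$ denote the polynomials of degree at most $n$ in each variable. A $k\times k$ kernel has entries in $\mathcal P_\kappa$, where $\kappa=k-1$.

The *source* has depth $L\ge2$, $c_0$ inputs, $c_L$ outputs, and $w$ channels in each hidden layer. It computes
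$$x^{(l)}=\phi\big(\Gamma_lW_l*x^{(l-1)}+\beta^{(l)}\big),\qquad\Gamma_l=\operatorname{diag}(\gamma^{(l)}),$$
with no activation in the last layer. Batch statistics are absorbed into $\gamma$ and $\beta$. The $k\times k$ kernels $W_l$ are frozen, and we assume only that their entries have a joint density. Until Section 2.4, $\phi$ is the identity. The shifts then only determine the output bias, and the source has the kernel
$$S_\gamma=\Gamma_LW_L\cdots\Gamma_1W_1 .$$

A *target* is a kernel $T\in\mathcal P_{\kappa L}^{c_L\times c_0}$ without zero rows, fixed independently of the weights. The main example is a single $k\times k$ layer placed at the center of the receptive field. We write $r$ for the rank of $T$ over the rational functions and set $c=\max\{c_0,c_L\}$.

A *representation* is a choice of $\gamma$ with $S_\gamma=T$. A hidden channel is *off* if its scale is zero and *on* otherwise. We let $a_l$ be the number of channels that are on in layer $l$. Finally,
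$$P=(L-1)(w-1)+c_L,\qquad N=c_0c_L(\kappa L+1)^2,\qquad L^*=\frac{w}{c_0c_L\kappa^2}.$$
Here $P$ counts the scales up to the rescaling of entire layers, and $N$ counts the entries of $S_\gamma$.

### 2.2 A critical depth

Given a representation, delete the channels that are off. Rescale each hidden layer so that one of its scales equals 1, and compensate in the last layer. We call the resulting kernels $V_l=\Gamma_lW_l$ the *effective weights*.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the coefficients of $T$. The *defect* $\operatorname{def}(V)$ is the number of coefficients of $V_1,\dots,V_L$ minus their transcendence degree over $\mathbb K$. It counts the independent relations among the effective weights.

**Lemma 2.1** (Budget of relations). *Almost surely, every representation satisfies $\operatorname{def}(V)\le\sum_{l=1}^{L-1}(a_l-1)+c_L$.*

Our main result shows that a deep network with all channels on exceeds this budget.

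**Theorem 2.2** (Switching off is necessary). *Let $k\ge3$ and $w\ge\max\{c_0,3c_L\}$. If $P<N$, then almost surely every representation of $T$ switches off a hidden channel. In particular, this holds for all $L\ge L^*$.*

**Why is this more than parameter counting?** The inequality $P<N$ shows that the source misses most kernels, but it does not exclude any particular one. Indeed, the two-layer construction of Burkholz (2024) represents any $k\times k$ layer at every even depth as soon as $w\ge c^2(2k-1)^2$. One keeps only $c_L$ channels on in every second layer, and lets one pair of layers compute the target while the others compute shifts. The overdetermined system $S_\gamma=T$ thus has solutions. The theorem says that all of them lie on coordinate hyperplanes.

The proof restricts the kernels to the line $z_1=z_2$ and tracks the number of linearly independent features in each layer. This number tends to grow with depth, and holding it down costs relations on the line. If it does grow, each feature forces relations transverse to the line. The two costs add up.

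The next result shows what happens below the critical depth and in one dimension.

**Theorem 2.3** (Keeping all channels on).

*(i) Let $k\ge3$ and $L\le L^*-20\sqrt{L^*}$. If the weight density is positive near the origin, then $T$ has a representation with all channels on with positive probability. If complex scales are allowed, it has one almost surely.*

*(ii) If $w\ge1800\,c^2k^2L$, then almost surely every $T\in\mathcal P_{\kappa L}^{c_L\times c_0}$ has a real representation with all channels on.*

*(iii) For one-dimensional convolutions of any size $k\ge1$, the conclusion of (ii) holds at every depth $L\ge2$, provided that $w>(c_0+c_L)^2(3k-2)$.*

Part (i) covers He normal and He uniform weights, so the constant in $L^*$ cannot be improved. Since the proof of Theorem 2.2 also allows complex scales, their success probability jumps from one to zero at depth $(1+o(1))L^*$. Part (iii) includes fully-connected networks as the case $k=1$.

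**Relation to the known width requirements.** For $L=2$, the inequality $P\ge N$ is the minimum width requirement of Burkholz (2024, Thm. 2.2). For general $L$, condition (ii) of Thm. 2.5 in that paper reads $P\ge N+1$. Up to one parameter, this count is therefore necessary for representations with all channels on, although it is not necessary in general.

We do not use the latter theorem, which needs a further hypothesis. If all widths equal $c_0\ge2$ and all layers but one are pointwise, its conditions hold for large $L$. Yet $\det S_\gamma$ is then always a constant multiple of one fixed polynomial.

**Residual layers.** Let $k$ be odd, and give each of the layers $2,\dots,L-1$ an identity skip connection, so that its kernel is $\Gamma_lW_l+(z_1z_2)^{\kappa/2}I$. Theorem 2.2 then holds with $(L-1)w+c_L$ in place of $P$ and with the same $L^*$.

### 2.3 Trade-off between depth and active channels

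Far beyond the critical depth, a few zero scales are not enough. The network needs repeated bottlenecks.

**Theorem 2.4** (Number of switched-off channels). *Let $k\ge3$. The following hold almost surely.*

*(i) In every representation and for every $\eta\in(1/\kappa,1]$, more than*
$$\frac{4r(\kappa\eta-1)}{\eta^2}\cdot\frac Lw-1$$
*hidden layers have fewer than $\eta w$ channels on. In total, at least $\frac29r\kappa^2L-\frac w4$ channels are off.*

*(ii) Let $T$ be a product of $L$ convolutions of size $k\times k$ with at most $c$ channels, such as a single centered layer. If $w\ge5400\,c^2k^2$, then some representation switches off at most $2400\,c^2k^2L$ channels.*

**Implications.** For $L\ge w$ in the setting of (ii), the optimal number of switched-off channels lies between $r\kappa^2L/7$ and $2400\,c^2k^2L$. Additional width lets the bottlenecks be spaced further apart, but it does not change the order of their total cost. For $3\times3$ kernels, $\eta$ can be arbitrarily close to $1/2$. In a very deep network, a positive fraction of the layers must therefore lose nearly half of their channels or more.

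### 2.4 General activation functions

On a constant image $\bar x$ with values in $(-1,1)^{c_0}$, each channel has the same pre-activation at all pixels. We call a channel *off at $\bar x$* if its scale is zero or if a one-sided derivative of $\phi$ vanishes at this pre-activation. For LeakyReLUs, tanh, and sigmoids, this means that the scale is zero. For ReLUs, it also includes the channels that output zero on $\bar x$.

**Theorem 2.5.** *Let $\phi$ have finite left and right derivatives everywhere. Then Theorems 2.2 and 2.4 (i) hold for all parameters $(\gamma,\beta)$ and constant images $\bar x$ such that the source has derivative $T$ at $\bar x$, with "off" understood as "off at $\bar x$".*

This applies whenever the source agrees near $\bar x$ with the layer $T*x+b$, or with a deep nonlinear target network whose derivative at $\bar x$ is $T$. Conversely, our constructions carry over to ReLUs and LeakyReLUs. As in Giannou et al. (2023) and Burkholz (2024), large shifts keep all pre-activations positive.

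**What about approximate representations?** Suppose that bounded normalization parameters drive the uniform error to zero. Every limit point is then an exact representation. Beyond the critical depth, and for linear or LeakyReLU activations, the smallest scale in absolute value must therefore tend to zero.

## 3 Worked example

We report no experiments, but the bounds already apply to small networks. Take a single-channel target filter, kernel size 3, and width $w=29$.

In one dimension, Theorem 2.3 (iii) gives a representation with all channels on at every depth.

In two dimensions, a representation exists at every even depth because $w\ge25$. However, $P=28L-27$ is smaller than $N=(2L+1)^2$ for all $L\ge5$, so zero scales are unavoidable from this depth on. At depth 100, Theorem 2.4 (i) with $\eta=3/4$ shows that at least 12 layers must each switch off at least 8 of their 29 channels.

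## 4 Conclusions

In deep two-dimensional CNNs with frozen random weights, exact representation of a target forces the normalization layers to switch off channels. We have located the depth at which this starts and shown that the required number of such channels then grows linearly. Neither effect occurs in sufficiently wide one-dimensional networks.

Two gaps remain. For real scales, almost sure existence below the critical depth is proved only up to a constant factor when $c_0$ and $c_L$ are comparable. Our bounds on the number of switched-off channels also differ in their dependence on the size of the target. Finally, our results concern exact representation on images larger than the receptive field, so they do not predict the fraction of zero scales measured on classification benchmarks.

## A Appendix

### A.1 Proof of Lemma 2.1

*Statement.* Almost surely, $\operatorname{def}(V)\le\sum_{l=1}^{L-1}(a_l-1)+c_L$ for all representations.

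*Proof.* The field $\mathbb K$ is countable, and a nonzero polynomial vanishes only on a null set. Hence the weights are almost surely algebraically independent over $\mathbb K$. This event does not depend on $\gamma$.

The output scales are nonzero because $T$ has no zero row. All weights that survive the deletion can therefore be recovered by division from $V$ and the $\sum_l(a_l-1)+c_L$ scales that were not set to 1. There are as many surviving weights as coefficients of $V$, and each scale raises the transcendence degree by at most one. $\square$

### A.2 Counting relations

For $u\in\mathbb C^M$ and a subfield $\mathbb F\subset\mathbb C$, let $\operatorname{def}(u\mid\mathbb F)=M-\operatorname{trdeg}_{\mathbb F}\mathbb F(u)$. This number is unchanged by invertible $\mathbb Q$-linear maps. We use two standard facts.

- **(D1)** $\operatorname{def}(u,u'\mid\mathbb F)=\operatorname{def}(u\mid\mathbb F)+\operatorname{def}(u'\mid\mathbb F(u))$.
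- **(D2)** If $u$ lies in an algebraic set of codimension at least $e$ that is defined over $\mathbb F$, then $\operatorname{def}(u\mid\mathbb F)\ge e$.

In this subsection, $V_l\in\mathcal P_\kappa^{a_l\times a_{l-1}}$ are arbitrary complex kernels with $V_L\cdots V_1=T$, where $a_0=c_0$ and $a_L=c_L$. A nonzero polynomial vanishes on only finitely many lines. After rescaling $z_1$ by a nonzero rational number, we may therefore assume that $T(y,y)$ has rank $r$ and no zero row.

The $(\kappa+1)^2$ polynomials
$$e_{j,q}=(z_1-z_2)^jz_1^{\lfloor q/2\rfloor}z_2^{\lceil q/2\rceil},\qquad0\le j\le\kappa,\quad0\le q\le2(\kappa-j),$$
lie in $\mathcal P_\kappa$ and satisfy
$$e_{j,q}(y+\xi,y)=\xi^j\big(y^q+O(\xi)\big).\tag{1}$$
They thus form a basis. Write $V_l=\sum_{j,q}A_{l,j,q}e_{j,q}$ and $A_{l,j}(y)=\sum_qA_{l,j,q}y^q$. We split the coefficients into the *diagonal part* $U_l=A_{l,0}=V_l(y,y)$ and the *transverse part* $A=(A_{l,j})_{j\ge1}$.

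Let $\Pi_l=U_l\cdots U_1$ and $\Pi_0=I$, and let $R_l$ be the $\mathbb C$-span of the rows of $\Pi_l$. Define
$$h_l(q)=\dim(R_l+yR_l+\dots+y^qR_l),\qquad\rho_l=h_l(0),\qquad\delta_l=h_{l-1}(2\kappa)-\rho_l .$$
Then $\rho_l\le a_l$ and $\delta_l\ge0$. We arrange these dimensions in one sequence:
$$g_{\kappa l+i}=h_l(2i)\quad(0\le l<L,\ 0\le i<\kappa),\qquad g_{\kappa L}=h_{L-1}(2\kappa).$$

**Lemma A.1.** *The inequality*
$$\operatorname{def}(V)\ge\sum_{l=1}^{L-1}(a_l-\rho_l)\delta_l+c_Lg_{\kappa L}+b\sum_{s=0}^{\kappa L-1}\min\{g_s,\mu\}\tag{2}$$
*holds in each of the following cases.*

*(a) $b=1$ and $\mu=\infty$.*

*(b) $b=c_L$ and $\mu=\lfloor(w+1)/b\rfloor-1$, provided that $a_1=\dots=a_{L-1}=w$ and that $U_2(0),\dots,U_L(0)$ have full row rank.*

*Proof.* **Step 1: The diagonal part.** Fix $U_1,\dots,U_{l-1}$, and let $X$ range over the $a_l\times a_{l-1}$ matrix polynomials of degree at most $2\kappa$. The linear map $X\mapsto X\Pi_{l-1}$ is onto the $a_l$-tuples of vectors from a space of dimension $h_{l-1}(2\kappa)$.

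For $l<L$, the tuples of rank at most $\rho_l$ form a determinantal variety of codimension $(a_l-\rho_l)\delta_l$. For $l=L$, the equation $X\Pi_{L-1}=T(y,y)$ has codimension $c_Lg_{\kappa L}$. These conditions on $X$ are defined over $\mathbb K(U_1,\dots,U_{l-1})$ and are satisfied by $U_l$. By (D1) and (D2), they account for the first two terms of (2).

Now fix all $U_l$, and let $Z$ be the set of transverse parts for which the product equals $T$. It is defined over $\mathbb K(U_1,\dots,U_L)$. It remains to show that its codimension is at least the last term of (2).

**Step 2: Probes.** Call vectors $u_\alpha$, attached to points $y_\alpha$, *$q$-free* if the vectors $(u_\alpha,y_\alpha u_\alpha,\dots,y_\alpha^qu_\alpha)$ are linearly independent. The values $X(y_\alpha)u_\alpha$ of a matrix polynomial $X$ of degree at most $q$ can then be prescribed arbitrarily.

Choose sufficiently many generic pairs $(y_t,v_t)\in\mathbb C\times\mathbb C^{c_0}$. The coordinates of $(y,v)\mapsto(y^i\Pi_l(y)v)_{0\le i\le q}$ span a function space of dimension $h_l(q)$. Hence the vectors $\Pi_l(y_t)v_t$ with $t\le h_l(q)$ are $q$-free, for all $l<L$ and $q<2\kappa$. By genericity, all entries $\omega_{t,i}$ of $T(y_t,y_t)v_t$ are nonzero. In case (b), the matrices $U_l(y_t)$ with $l\ge2$ also have full row rank.

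We claim that there are vectors $u_{l,t,i}\in\mathbb C^{a_l}$, for $1\le l\le L$ and $1\le i\le b$, with three properties.

- **(S1)** $\sum_iu_{1,t,i}=U_1(y_t)v_t$, and $u_{l,t,i}=U_l(y_t)u_{l-1,t,i}$ for $l\ge2$.
- **(S2)** For each $t$, the vectors $u_{L,t,1},\dots,u_{L,t,b}$ are linearly independent.
- **(S3)** For $l<L$ and $q<2\kappa$, the vectors $u_{l,t,i}$ with $t\le\min\{h_l(q),\mu\}$ and $i\le b$ are $q$-free.

In case (a), take $u_{l,t,1}=\Pi_l(y_t)v_t$.

In case (b), let $u_{1,t,i}$ for $i\ge2$ range over the affine space that $U_L(y_t)\cdots U_2(y_t)$ maps to $\omega_{t,i}\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Define all other vectors by (S1). Then $u_{L,t,i}=\omega_{t,i}\mathbf e_i$ for every $i$, which gives (S2).

For fixed $l$ and $q$, property (S3) is unchanged if we replace $u_{l,t,1}$ by $\sum_iu_{l,t,i}=\Pi_l(y_t)v_t$. These sums are $q$-free. Add the vectors with $i\ge2$ one at a time. The admissible values of each span a space of dimension $w-b+1$, while fewer than $b\mu\le w-b+1$ vectors have been chosen before it. Some value therefore preserves freeness. Thus (S3) is a finite intersection of nonempty Zariski-open conditions on an affine space, and the claim follows.

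**Step 3: A test subspace.** For $1\le l\le L$ and $1\le j\le\kappa$, put
$$m_{l,j}=\min\{h_{l-1}(2\kappa-2j),\mu\}=\min\{g_{\kappa l-j},\mu\}.$$
Introduce parameters $\theta_{l,j,t,i}$ for $t\le m_{l,j}$ and $i\le b$. Their number is the last term of (2). By freeness, we can choose $A_{l,j}$, of degree at most $2\kappa-2j$, as a linear function of $(\theta_{l,j,t,i})_{t,i}$ such that, for all $t\le m_{l,j}$,
$$A_{1,j}(y_t)v_t=\sum_i\theta_{1,j,t,i}u_{1,t,i},\qquad A_{l,j}(y_t)u_{l-1,t,i}=\theta_{l,j,t,i}u_{l,t,i}\quad(l\ge2).\tag{3}$$
Call this transverse part $A(\theta)$, and set
$$G_\theta(\xi,y)=\Big(U_L+\sum_{j\ge1}\xi^jA_{L,j}\Big)\cdots\Big(U_1+\sum_{j\ge1}\xi^jA_{1,j}\Big).$$

We show that $\theta=0$ if $G_\theta$ does not depend on $\xi$. Suppose inductively that all parameters with probe index below $t$ vanish. If $m_{l,j}<t$, then $A_{l,j}=0$, so (3) holds at probe $t$ with $\theta_{l,j,t,i}:=0$. Consequently,
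$$G_\theta(\xi,y_t)v_t=\sum_{i=1}^b\ \prod_{l=1}^L\Big(1+\sum_j\theta_{l,j,t,i}\,\xi^j\Big)u_{L,t,i}.$$
By (S2), each product is constant in $\xi$. So is each of its factors, which completes the induction. In particular, $\theta\mapsto A(\theta)$ is injective. Let $E$ be its image.

**Step 4: The codimension of $Z$.** Suppose that $A^\circ+A(\theta^{(n)})\in Z$ for a fixed $A^\circ$ and a sequence with $\|\theta^{(n)}\|\to\infty$. Choose $\epsilon_n\to0$ such that the vector $(\epsilon_n^j\theta^{(n)}_{l,j,t,i})$ has maximum norm 1. Along a subsequence, it converges to some $\theta\ne0$.

Evaluate the product of the corresponding kernels at $z=(y+\epsilon_n\xi,y)$. By (1), it converges to $G_\theta(\xi,y)$. It also equals $T(y+\epsilon_n\xi,y)$, which converges to $T(y,y)$. This contradicts Step 3.

Every translate of $E$ therefore meets $Z$ in a bounded complex algebraic set, and such a set is finite. The projection along $E$ has finite fibers on $Z$, so $\operatorname{codim}Z\ge\dim E$. $\square$

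The second lemma shows that keeping the dimensions $g_s$ small saves nothing.

**Lemma A.2.** *Let $\Pi_0,\dots,\Pi_{L-1}$ have rank at least $\tau\ge1$ over $\mathbb C(y)$. For every positive integer $\mu$ and all $0\le s_0\le s_1\le\kappa L$,*
$$\sum_{s=s_0}^{s_1}\min\{g_s,\mu\}+\sum_{\substack{l<L\\s_0<\kappa l\le s_1}}(\mu-\rho_l)_+\delta_l\ \ge\ \sum_{n=0}^{s_1-s_0}\min\{\tau(2n+1),\mu\}.\tag{4}$$
*For every real $\mu>0$, the right-hand side is at least $(s_1-s_0+1)\mu-\mu^2/(4\tau)$.*

*Proof.* We first show that $h_l(q+1)\ge h_l(q)+\tau$. Let $R=R_l+\dots+y^qR_l$ and $R'=\{f\in R:yf\in R\}$, with dimensions $h$ and $h'$. Then $\dim(R+yR)=2h-h'$.

Take a basis $f_1,\dots,f_h$ of $R$ whose first $h'$ elements span $R'$. For $i\le h'$, there are relations $yf_i-\sum_j\alpha_{ij}f_j=0$ with constant $\alpha_{ij}$. They are independent over $\mathbb C(y)$, since their leading $h'\times h'$ minor is monic. Hence $\tau\le h-h'$, as required.

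It follows that $g_s\ge\tau$ and $g_s+\epsilon_s\ge g_{s-1}+2\tau$, where $\epsilon_{\kappa l}=\delta_l$ for $1\le l<L$ and $\epsilon_s=0$ otherwise. Consider the nondecreasing functions
$$F_s(u)=\sum_{n=0}^{s_1-s}\min\{u+2\tau n,\mu\}.$$
At $u=g_s$, at most $(\mu-g_s)_+$ summands are below $\mu$. Therefore
$$\begin{aligned}F_{s-1}(g_{s-1})&=\min\{g_{s-1},\mu\}+F_s(g_{s-1}+2\tau)\\&\le\min\{g_{s-1},\mu\}+F_s(g_s)+(\mu-g_s)_+\epsilon_s .\end{aligned}$$
Summing over $s_0<s\le s_1$ and using $F_{s_0}(g_{s_0})\ge F_{s_0}(\tau)$ gives (4). Finally, convexity yields
$$\sum_{n\ge0}(\mu-\tau(2n+1))_+\le\int_0^\infty(\mu-2\tau u)_+\,du=\frac{\mu^2}{4\tau}.\qquad\square$$

### A.3 Proof of Thm. 2.2

*Statement.* If $k\ge3$, $w\ge\max\{c_0,3c_L\}$, and $P<N$, then almost surely no representation has all channels on.

*Proof.* Suppose that one does. Almost surely, all constant terms $W_l(0,0)$ have full rank, and hence so do the matrices $U_l(0)$. Thus Lemma A.1 (b) applies, with $b=c_L$ and $\mu\ge2$, and Lemma A.2 applies with $\tau=c_0$. Since $w-\rho_l\ge b(\mu-\rho_l)_+$, they give
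$$\operatorname{def}(V)\ge b\sum_{n=0}^{\kappa L}\min\{c_0(2n+1),\mu\}.$$

If $\mu\ge c_0(2\kappa L+1)$, the right-hand side equals $N>P$. This contradicts Lemma 2.1.

Otherwise, the last part of Lemma A.2 gives
$$\operatorname{def}(V)\ge b\mu(L-1)+b\,\psi(\mu),\qquad\psi(\mu)=\mu\Big(\kappa L-L+2-\frac\mu{4c_0}\Big).$$
The function $\psi$ is concave. Because $\kappa\ge2$, we have $\psi(2)\ge2L+3$ and $\psi(c_0(2\kappa L+1))\ge\frac74(4L+1)$. Hence $\psi(\mu)>2L$. Using $b(\mu+2)>w$, we obtain
$$\operatorname{def}(V)>(L-1)b(\mu+2)+2b>(L-1)w+c_L\ge P,$$
which again contradicts Lemma 2.1.

If $L\ge L^*$, then $P\le(L-1)w+c_L\le Lw\le c_0c_L\kappa^2L^2<N$.

For residual layers, include the skip connections in $V_l$ and omit the rescaling of layers. The proof of Lemma 2.1 then gives $\operatorname{def}(V)\le(L-1)w+c_L$. The skip connections do not change the constant terms, so the argument above applies unchanged. $\square$

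### A.4 Proof of Thm. 2.3

*Statement.* Under each of the conditions (i)–(iii), there is a representation with all channels on, with the stated probability.

*Proof.* We first construct a narrow network with freely chosen weights that computes every kernel.

**Index sets.** Let $\sigma=\lceil\sqrt L\,\rceil$, so that $\sigma^2\le2L$. For $0\le j<L$, define
$$H_j=\{a\in\{0,\dots,j\}:a<\sigma\ \text{ or }\ \sigma\mid a\ \text{ or }\ a>j-\sigma\}.$$
Then $|H_j|\le3\sigma$ and $H_j\subset H_{j-1}+\{0,1\}$.

If $j,j'\ge\sigma$, then $H_j+H_{j'}=\{0,\dots,j+j'\}$. To represent $s\le j$, divide $s$ by $\sigma$ with remainder. To represent $s>j$, take the smallest $a'\in H_{j'}$ with $a'\ge s-j$. Then $j-\sigma<s-a'\le j$, so $s-a'\in H_j$.

Let $I$ consist of the first $\sigma$ and the last $\sigma$ elements of $\{0,\dots,L-1\}$, and put
$$\begin{aligned}\mathcal A_j&=(H_j\times\{j\})\cup\{(j,\min\{t,j\}):t\in I\},\\\mathcal B_j&=(H_j\times\{0\})\cup\{(0,(t+j-L+1)_+):t\in I\}.\end{aligned}$$
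These sets have at most $5\sigma$ elements. They satisfy $\mathcal A_0=\mathcal B_0=\{0\}$, $\mathcal A_j\subset\mathcal A_{j-1}+\{0,1\}^2$, and $\mathcal B_j\subset\mathcal B_{j-1}+\{0,1\}^2$. Every $(s,t)\in\{0,\dots,L-1\}^2$ satisfies
$$(s,t)\in\mathcal A_\ell+\mathcal B_{L-1-\ell},\qquad\text{where }\ell=t\text{ if }t\notin I,\text{ and }\ell=s\text{ if }t\in I.\tag{5}$$

**A template network.** Give each layer $0\le l<L$ *reading channels* $(\alpha,j)$, with $\alpha\in\mathcal A_l$ and $1\le j\le c_0$. Give each layer $0<l\le L$ *writing channels* $(\alpha',i)$, with $\alpha'\in\mathcal B_{L-l}$ and $1\le i\le c_L$. The reading channels of layer 0 are the inputs, and the writing channels of layer $L$ are the outputs.

By the inclusions above, one monomial kernel from a preceding reading channel makes $(\alpha,j)$ compute $z^{\kappa\alpha}$ times input $j$. Likewise, one monomial kernel to a subsequent writing channel makes $(\alpha',i)$ reach output $i$ with the factor $z^{\kappa\alpha'}$.

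A *bridge* is a kernel $z^\pi$, with $\pi\in\{0,\dots,\kappa\}^2$, from a reading channel in layer $\ell$ to a writing channel in layer $\ell+1$. It contributes $z^{\kappa(\alpha+\alpha')+\pi}$ to entry $(i,j)$ of the product. Every path from input to output contains exactly one bridge, so these contributions add.

Assign each exponent $p\in\{0,\dots,\kappa L\}^2$ to the cell $(s,t)=\min\{\lfloor p/\kappa\rfloor,L-1\}$, taken coordinatewise. If $\kappa=0$, use the cell $(0,0)$. By (5), we obtain one bridge for each of the $N$ coefficients of a kernel. Weighting the bridges by $\theta\in\mathbb R^N$ makes the template compute the kernel with coefficient vector $\theta$.

At most $c_0c_L(\kappa(\kappa L+1)+2\sigma k^2)$ bridges leave any layer, and at most $2\sigma k^2c_0c_L$ leave layer $L-1$.

**Part (i).** We give each bridge a private channel, whose scale supplies its weight. If $\ell<L-1$, this is a copy of its writing channel that receives only this bridge. If $\ell=L-1$, it is a copy of its reading channel that feeds only this bridge. With one spare channel per layer, the required width is at most
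$$c_0c_L(\kappa^2L+\kappa+4\sigma k^2)+5\sigma(c_0+c_L)+1\le c_0c_L(\kappa^2L+6\sigma k^2)\le w.$$
The last step uses $6\sigma k^2/\kappa^2\le13.5\sqrt{2L}<20\sqrt{L^*}$.

Give all unused channels zero weights, and set all scales other than $\theta$ to 1. At the resulting weights $W^*$, the map $\theta\mapsto S_\gamma$ is the identity on coefficients. The implicit function theorem gives an analytic solution $\theta(W)$ of $S_\gamma=T$ on a ball around $W^*$.

No coordinate of $\theta(W)$ vanishes identically. Indeed, wire a spare channel in parallel to the corresponding private channel, with both of its kernels multiplied by a small $\epsilon$. This lowers that coordinate by $\epsilon^2$. Hence all scales are nonzero for almost every $W$ in the ball. Multiplying all weights by a small constant, and dividing the scales by it, moves the ball into the region of positive density.

The complex weights that admit a solution with nonzero complex scales form a constructible set, by Chevalley's theorem. This set contains a real set of positive measure and is thus Zariski dense. It therefore contains the complement of a hypersurface, which has probability one.

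**Part (ii).** The template has width at most $n=10c\sigma$. We have $n^2(3\kappa+1)^2<1800c^2k^2L\le w$.

Split the source into blocks of two or three layers. Between blocks, keep as many channels on as the template has, with scale 1, and switch off the rest for now. Set the output scales to 1, as well as the scales of the first hidden layer in each block of three.

A block of $m$ layers then has the kernel $\sum_{J=1}^w\gamma_Jp_Jq_J$. Here $p_J$ is column $J$ of its last weight, and $q_J$ is row $J$ of the product of its earlier weights. The vectors $p_J$ and $q_J$, with entries in $\mathcal P_\kappa$ and $\mathcal P_{(m-1)\kappa}$, have a joint density. For $m=3$, this follows by conditioning on the first weight. Its rows almost surely span all row vectors with entries in $\mathcal P_\kappa$, so $q_J$ is a surjective linear image of row $J$ of the second weight.

Products $pq$ span the space of block kernels, whose dimension is $D\le n^2(3\kappa+1)^2<w$. As in Giannou et al. (2023) and Burkholz (2024), a determinant that is not the zero polynomial is almost surely nonzero. Hence any $D$ of the products $p_Jq_J$ form a basis. The linear map from $(\gamma_J)$ to block kernels is thus onto, and no coordinate $\gamma_J$ is constant on a fiber. Each block can therefore match the corresponding block of the template with all $\gamma_J\ne0$. This represents $T$.

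It remains to switch on the channels between the blocks. The composite map
$$\theta\ \mapsto\ \text{template block kernels}\ \mapsto\ \text{their product}$$
is the identity. So the multiplication of block kernels has a surjective derivative at our solution, and so has $S_\gamma$ as a function of the scales $\gamma_J$. By the implicit function theorem, we can replace all zero scales by a small $\epsilon\ne0$ and restore $S_\gamma=T$ through a small change of the $\gamma_J$. These remain nonzero.

**Part (iii).** In one dimension, take $\mathcal A_j=\{j\}$ and $\mathcal B_j=\{0\}$. The bridges that leave layer $\ell$ cover the exponents $\kappa\ell,\dots,\kappa\ell+\kappa$. The template now has width at most $n=c_0+c_L$ at every depth. The proof of (ii) applies with $D\le n^2(3\kappa+1)<w$. $\square$

### A.5 Proof of Thm. 2.4

*Statement.* Every representation has the number of narrow layers stated in (i). For the targets in (ii), switching off $2400c^2k^2L$ channels suffices.

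*Proof.* **Part (i).** Let $l_1<\dots<l_B$ be the hidden layers with $a_l<\eta w$, and set $l_0=0$ and $l_{B+1}=L$. Every $\Pi_l$ has rank at least $r$. Apply Lemma A.2 with $\tau=r$ and $\mu=\lceil\eta w\rceil$ to each of the intervals $[\kappa l_i,\kappa l_{i+1}-1]$.

Only layers with $a_l\ge\mu$ occur in the second sum of (4), and these satisfy $(\mu-\rho_l)_+\le a_l-\rho_l$. On the right-hand side of (4), we may decrease $\mu$ to $\eta w$. Summing over the intervals and using Lemma A.1 (a) with $g_{\kappa L}\ge1$ gives
$$\operatorname{def}(V)\ge c_L+\kappa L\eta w-(B+1)\frac{\eta^2w^2}{4r}.$$
Lemma 2.1 gives $\operatorname{def}(V)<Lw+c_L$. Hence $B+1>4r(\kappa\eta-1)L/(\eta^2w)$.

For $\eta=3/(2\kappa)\le3/4$, this reads $B+1>\frac89r\kappa^2L/w$. Each of these $B$ layers has more than $w/4$ channels off, which yields the total count.

**Part (ii).** Let $\ell=\lfloor w/(1800c^2k^2)\rfloor\ge3$. Split the layers into $\lceil L/\ell\rceil$ segments with lengths between 2 and $\ell$, and split the factorization of $T$ accordingly. At each cut, keep on as many channels as this factorization uses.

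Theorem 2.3 (ii) realizes each segment with all its hidden channels on. There are fewer than $L/\ell$ cuts, so fewer than $wL/\ell$ channels are off. Since $\ell+1\le4\ell/3$, this is at most $2400c^2k^2L$. $\square$

### A.6 Proof of Thm. 2.5

*Statement.* The lower bounds hold for a nonlinear source that has derivative $T$ at a constant image $\bar x$.

*Proof.* Fix an output pixel, $\zeta\in(0,\infty)^2$, and $v\in\mathbb R^{c_0}$. On the receptive field of this pixel, perturb $\bar x$ by $\epsilon\,\zeta^{-p}v$ at position $p$, and let $\epsilon\downarrow0$.

A convolution $W$ maps the pattern $\zeta^{-p}v$ to $\zeta^{-p}W(\zeta)v$. Since $\zeta^{-p}>0$, the perturbation of a channel has the same sign at all pixels. The same one-sided derivative of $\phi$ therefore applies at all of them. By induction, the first-order perturbation of hidden layer $l$ is $\zeta^{-p}v_l$, where $v_0=v$ and
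$$v_l=\Lambda_l\Gamma_lW_l(\zeta)v_{l-1}.$$
Here $\Lambda_l$ is a diagonal matrix of left or right derivatives of $\phi$ at the pre-activations of $\bar x$.

For each $(\zeta,v)$, one of the finitely many choices of $\Lambda=(\Lambda_l)$ thus satisfies $S_{\Lambda\gamma}(\zeta)v=T(\zeta)v$. Finitely many proper algebraic sets cannot cover an open set. Hence a single $\Lambda$ satisfies this equation identically, and $\Lambda\gamma$ is a representation of $T$ by the linear source. Theorems 2.2 and 2.4 (i) apply to it, and each of its zero scales belongs to a channel that is off at $\bar x$. $\square$
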